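# Event-triggered Set-membership Observer with Optimal Gain: A Short Proof of Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Shi and Chen (2022) gave an $\epsilon$-observability criterion and an ellipsoidal observer for observable single-output linear systems with bounded noise and event-triggered measurements. They also stated an asymptotic bound on the trace of the estimate when $\|A\|<1$. This note reproves the criterion with $\epsilon$ in closed form and gives a short proof of the bound. The observer gain is defined as the minimizer of a quadratic cost, and the proof compares it with the gain $I/2$. The resulting bound is smaller than the original one and holds at every instant. Comparison with the gain $I$ gives boundedness without any condition on $\|A\|$. These bounds concern the minimizing gain. The explicit formula printed in the original paper is its transpose, for which a second-order example shows that the stated bound is false.

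**Key words:** Observability, event-triggered state estimation, set-membership filtering.

## 1 Introduction

A sensor in a networked control system can save bandwidth and energy by transmitting only when its reading has changed enough (Miskowicz, 2006). Silence is then informative, since it confines the reading to a known interval. When the noise is also bounded, set-membership estimation is a natural way to use this information (Schweppe, 1968; Witsenhausen, 1968). Ellipsoidal versions, with the trace as the measure of size, were developed by Kurzhanski and Vályi (1997) and Durieu et al. (2001).

Several works use observability to confine the state with finitely many measurements. Gleizer and Mazo (2020, Appendix C) initialized an ellipsoidal observer in this way. Cong et al. (2022, Theorem 1) bounded the diameter of the set determined by a window of measurements, for observable systems with nonsingular dynamics. Zheng et al. (2022), cited below as [ZSC], introduced $\epsilon$-observability for event-triggered measurements and gave a criterion for it (their Theorem 6). They then fused the resulting ellipsoid with a prediction and stated a bound on the trace of the fused estimate (their Theorem 11). Liu et al. (2024) studied a related problem for event sensors. Only the abstract of that paper was available to us, so we make no comparison with its proofs.

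The proof of the trace bound in [ZSC] inserts an explicit formula for the gain and derives two matrix inequalities through products and congruences (their Lemma 10). It then passes to the limit in a recursion. In this note, the formula, the lemma and the limit are replaced by one observation: the optimal gain costs no more than plain averaging. Comparing an optimal gain with a convenient one is a standard device in Kalman filtering (Anderson and Moore, 1979), and we claim only its application here. For observable single-output systems, the contributions are as follows.

1. The criterion of [ZSC] is proved with intervals in place of ellipsoidal sums. The idea remains theirs, but their maximum over $2^n$ triggering patterns is evaluated in closed form.
2. For the minimizing gain and $\|A\|<1$, the trace bound of [ZSC] is proved in a stronger form by one comparison and an induction. A second comparison gives a bound with no condition on $\|A\|$.
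3. The gain formula printed in [ZSC] is shown to be the transpose of the minimizer that it is meant to express. With the printed formula, the bound can fail by an arbitrarily large factor.

Section 2 sets up the problem, and Section 3 treats the criterion. Section 4 describes the observer and proves the bound. Section 5 contains two examples, and Section 6 concludes. No result of [ZSC] is used in the proofs.

## 2 Problem Formulation

The system is

$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}
$$

where $x_k\in\mathbb R^n$ and $y_k\in\mathbb R$. The noises obey $w_k^{\rm T}Q^{-1}w_k\le1$ and $v_k^2\le R$, with $Q$ positive definite and $R>0$.

Write $\gamma_k=1$ when $y_k$ is transmitted and $\gamma_k=0$ otherwise. After instant $k$, the observer holds a value $y_{\tau k}$ such that

$$
|y_k-y_{\tau k}|\le\sqrt{\Gamma_k},\qquad
\Gamma_k=\begin{cases}\Gamma,&\gamma_k=0,\\ \Gamma_e,&\gamma_k=1.\end{cases} \tag{2}
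$$

Here $\Gamma>0$ is the triggering threshold and $\Gamma_e>0$ describes the transmission error. No other property of the trigger is needed.

For a symmetric positive semidefinite matrix $P$, put $\sigma(P)=\sqrt{{\rm Tr}\,P}$ and

$$
\mathcal E(c,P)=\{x:\ |u^{\rm T}(x-c)|\le\sqrt{u^{\rm T}Pu}\ \text{ for all }u\}.
$$

When $P$ is invertible, this is the ellipsoid $(x-c)^{\rm T}P^{-1}(x-c)\le1$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Definition 1** ([ZSC]). System (1) is *$\epsilon$-observable* if, for every initial state, the information (2) on some finite horizon $0,\dots,K$ determines an ellipsoid $\mathcal E(\hat x_0,\hat P_0)$ that contains $x_0$ and has ${\rm Tr}\,\hat P_0\le\epsilon$.

There are two tasks: to find such an $\epsilon$, and to bound the ellipsoids produced by the observer of [ZSC].

## 3 $\epsilon$-Observability Criterion

The usual trace-optimal rule for enclosing a sum of two ellipsoids (Durieu et al., 2001) is

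$$
f_+(P_1,P_2)=\big(\sigma(P_1)+\sigma(P_2)\big)\left(\frac{P_1}{\sigma(P_1)}+\frac{P_2}{\sigma(P_2)}\right),
$$

where a fraction with $P_i=0$ is read as zero. Taking the trace gives

$$
\sigma\big(f_+(P_1,P_2)\big)=\sigma(P_1)+\sigma(P_2). \tag{3}
$$

Let $O$ be the $n\times n$ matrix with rows $C,CA,\dots,CA^{n-1}$. Fix positive weights $a_0,\dots,a_{n-1}$ with sum one, and define

$$
\rho_i(g)=\sqrt g+\sqrt R+\sum_{j=0}^{i-1}\sqrt{CA^jQ(CA^j)^{\rm T}}.
$$

When $O$ is invertible, let $o_0,\dots,o_{n-1}$ be the columns of $O^{-1}$, and set

$$
\bar x_k=O^{-1}\begin{bmatrix}y_{\tau k}\\ \vdots\\ y_{\tau(k+n-1)}\end{bmatrix},\qquad
\bar P_k=O^{-1}\,{\rm diag}\!\left(\frac{\rho_i(\Gamma_{k+i})^2}{a_i}\right)_{i=0}^{n-1}(O^{-1})^{\rm T}. \tag{4}
$$

The numbers $W_{k,i}$ of [ZSC] are obtained by applying $f_+$ repeatedly to scalars, so (3) gives $W_{k,i}=\rho_i(\Gamma_{k+i})^2$. Hence $\bar P_k$ is exactly their matrix $O^{-1}Q_k^{-1}(a)(O^{\rm T})^{-1}$.

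**Theorem 1.** *If $O$ is invertible, then $x_k\in\mathcal E(\bar x_k,\bar P_k)$ for every $k\ge0$, and*

$$
\epsilon:=\max_{\gamma_k,\dots,\gamma_{k+n-1}\in\{0,1\}}{\rm Tr}\,\bar P_k
=\sum_{i=0}^{n-1}\frac{\|o_i\|^2}{a_i}\,\rho_i\big(\max\{\Gamma,\Gamma_e\}\big)^2. \tag{5}
$$

*In particular, system (1) is $\epsilon$-observable with $K=n-1$.*

**Proof.** By (1), entry $i$ of $z=O(x_k-\bar x_k)$ is

$$
z_i=(y_{k+i}-y_{\tau(k+i)})-v_{k+i}-\sum_{j=0}^{i-1}CA^jw_{k+i-1-j}.
$$

Bounding each term gives $|z_i|\le\rho_i(\Gamma_{k+i})$. Therefore

$$
(x_k-\bar x_k)^{\rm T}\bar P_k^{-1}(x_k-\bar x_k)=\sum_i\frac{a_iz_i^2}{\rho_i(\Gamma_{k+i})^2}\le\sum_i a_i=1.
$$

Finally, ${\rm Tr}\,\bar P_k=\sum_i\|o_i\|^2\rho_i(\Gamma_{k+i})^2/a_i$. Each $\rho_i$ is increasing, which gives (5). $\square$

## 4 Event-triggered Set-membership Observer

Throughout this section, $O$ is invertible and $\epsilon$ is given by (5).

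### 4.1 Iterative State Estimation

The observer of [ZSC] starts from $\hat x_0=\bar x_0$ and $\hat P_0=\bar P_0$. For $k\ge1$, it forms the prior matrix

$$
\check P_k=f_+(A\hat P_{k-1}A^{\rm T},Q) \tag{6}
$$

and chooses the gain $M_k$ that minimizes

$$
J_k(M)={\rm Tr}(M\bar P_kM^{\rm T})+{\rm Tr}\big((I-M)\check P_k(I-M)^{\rm T}\big) \tag{7}
$$

over all real $n\times n$ matrices $M$. The new estimate is

$$
\begin{aligned}
\hat x_k&=M_k\bar x_k+(I-M_k)A\hat x_{k-1},\\
\hat P_k&=f_+\big(M_k\bar P_kM_k^{\rm T},\ (I-M_k)\check P_k(I-M_k)^{\rm T}\big).
\end{aligned} \tag{8}
$$

**Remark 1.** The cost (7) is a strictly convex quadratic with gradient $2\big(M(\bar P_k+\check P_k)-\check P_k\big)$. Its unique minimizer is therefore

$$
M_k=\check P_k(\bar P_k+\check P_k)^{-1}.
$$

The gain is defined in [ZSC] by this same minimization. However, their equation (33) and Algorithm 1 display the transpose,

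$$
G_k=(\bar P_k+\check P_k)^{-1}\check P_k. \tag{9}
$$

The two agree only when $\bar P_k$ and $\check P_k$ commute. We follow the definition, and Section 5.2 shows that the difference matters.

**Remark 2.** The inclusion $x_k\in\mathcal E(\hat x_k,\hat P_k)$ holds for any gain, by the following standard argument. A linear map $B$ sends $\mathcal E(c,P)$ into $\mathcal E(Bc,BPB^{\rm T})$. The Cauchy–Schwarz inequality gives

$$
\sqrt{u^{\rm T}P_1u}+\sqrt{u^{\rm T}P_2u}\le\sqrt{u^{\rm T}f_+(P_1,P_2)u},
$$

so $f_+$ encloses sums. Apply these two facts inductively, with Theorem 1, to $x_k=Ax_{k-1}+w_{k-1}$ and to $x_k=M_kx_k+(I-M_k)x_k$.

### 4.2 Convergence Analysis

**Theorem 2.** *Let $O$ be invertible, and let $\hat P_k$ be generated by (6)–(8) from $\hat P_0=\bar P_0$, with $M_k$ minimizing (7). If $\|A\|<1$, then for every triggering sequence and every $k\ge0$,*

$$
\sqrt{{\rm Tr}\,\hat P_k}\ \le\ L:=\max\left\{\sqrt\epsilon,\ \frac{\sqrt{{\rm Tr}\,Q}}{1-\|A\|}\right\}\ \le\ \frac{\sqrt\epsilon+\sqrt{{\rm Tr}\,Q}}{1-\|A\|}. \tag{10}
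$$

*Without any condition on $\|A\|$, one has ${\rm Tr}\,\hat P_k\le2\epsilon$ for every $k\ge0$.*

**Proof.** For $k\ge1$, apply (3) to (8), and then use $(s+t)^2\le2(s^2+t^2)$ and the minimality of $M_k$:

$$
{\rm Tr}\,\hat P_k\le2J_k(M_k)\le2J_k(I/2)=\tfrac12\big({\rm Tr}\,\bar P_k+{\rm Tr}\,\check P_k\big). \tag{11}
$$

Let $\|A\|<1$. By (5), $\sigma(\bar P_k)\le L$ for all $k$, which covers $\hat P_0=\bar P_0$. If $\sigma(\hat P_{k-1})\le L$, then (3), (6) and ${\rm Tr}(APA^{\rm T})\le\|A\|^2\,{\rm Tr}\,P$ give

$$
\sigma(\check P_k)\le\|A\|L+\sigma(Q)\le L.
$$

Both traces on the right of (11) are then at most $L^2$, so $\sigma(\hat P_k)\le L$. This proves (10).

For the last assertion, replace $I/2$ by $I$ in (11) to get ${\rm Tr}\,\hat P_k\le2\,{\rm Tr}\,\bar P_k\le2\epsilon$. The case $k=0$ is (5). $\square$

**Remark 3.** The right-hand side of (10) is the bound that Theorem 11 of [ZSC] asserts for $\lim_{k\to\infty}\sqrt{{\rm Tr}\,\hat P_k}$. Since (10) holds at every instant, it bounds that limit when it exists and the upper limit in all cases.

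**Remark 4.** The extension to several outputs indicated in [ZSC, Remark 13] needs no new argument. Select $n$ independent rows $C_lA^i$ of the observability matrix, where $C_l$ is row $l$ of $C$. In the radius belonging to such a row, use $C_l$, $R_{ll}$ and $(\Gamma_{k+i})_{ll}$ in place of $C$, $R$ and $\Gamma_{k+i}$. With $\epsilon$ defined by the maximum in (5), the inclusion in Theorem 1 and all of Theorem 2 follow as before.

## 5 Numerical Examples

### 5.1 Comparison of the Bounds

The example in [ZSC] has

$$
A=\begin{bmatrix}0.75&0.2\\0.5&0.3\end{bmatrix},\qquad C=[\,0.5\ \ 0.5\,],\qquad Q=5I,
$$

with $R=0.5$, $\Gamma=0.6$ and $\Gamma_e=10^{-4}$. Take $a_0=a_1=1/2$. Then $\|o_0\|^2=116/9$, $\|o_1\|^2=128/9$, $\rho_0(\Gamma)\approx1.4817$ and $\rho_1(\Gamma)\approx3.0628$. Hence $\epsilon\approx323.43$.

Since $\|A\|\approx0.96209$, the right-hand side of (10) is about $557.8$, which matches the value reported in [ZSC]. For the minimizing gain, Theorem 2 bounds $\sqrt{{\rm Tr}\,\hat P_k}$ by $L\approx83.4$, and also by $\sqrt{2\epsilon}\approx25.4$.

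### 5.2 The Transposed Gain

This example is not needed for the proofs above. It shows that the bound of [ZSC] does not hold when the gain is computed from (9). For $N\ge10$, let

$$
A={\rm diag}(\tfrac12,0),\qquad C=[\,3\ \ {-4N}\,],\qquad Q={\rm diag}(1,N^{-2}),
$$

with $R=\Gamma=\tfrac14$, $0<\Gamma_e\le\Gamma$ and $a_0=a_1=\tfrac12$. Consider a run without events, such as the one with zero state, zero noise and $y_{\tau k}=0$.

**Proposition 3.** *For this system, $O$ is invertible, $\|A\|=1/2$, and the right-hand side of (10) is less than $14$. If $G_k$ from (9) replaces $M_k$ in (8), then along this run*

$$
\sqrt{{\rm Tr}\,\hat P_k}\ge N/28\qquad\text{for every }k\ge1.
$$

**Proof.** Here $\rho_0(\Gamma)=1$ and $\rho_1(\Gamma)=6$, and

$$
O^{-1}=\begin{bmatrix}0&2/3\\-1/(4N)&1/(2N)\end{bmatrix},\qquad
\bar P_k=\begin{bmatrix}32&24/N\\24/N&145/(8N^2)\end{bmatrix}.
$$

Thus $\epsilon=32+145/(8N^2)$ and $q:=\sigma(Q)=\sqrt{1+N^{-2}}$. It follows that $2(\sqrt\epsilon+q)<14$.

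Fix $k\ge1$ and write $A\hat P_{k-1}A^{\rm T}={\rm diag}(s^2,0)$ with $s\ge0$. By (6), $\check P_k={\rm diag}(\mu,\nu/N^2)$, where

$$
\mu=(s+q)(s+1/q)\ge(1+s)^2,\qquad \nu=1+s/q\le1+s.
$$

In particular, $\mu\ge1$ and $\nu\le\sqrt\mu$. The matrix $S=\bar P_k+\check P_k$ therefore satisfies

$$
0<\det S\le(32+\mu)\,\frac{145/8+\nu}{N^2}\le\frac{33\mu\cdot20\sqrt\mu}{N^2}.
$$

The $(2,1)$ entry of $G_k=S^{-1}\check P_k$ is $g=-24\mu/(N\det S)$. By (3) and (8), and because $\check P_k$ is diagonal,

$$
\sigma(\hat P_k)\ge\sigma\big((I-G_k)\check P_k(I-G_k)^{\rm T}\big)\ge\sqrt\mu\,|g|\ge\frac{24N}{660}\ge\frac N{28}.\qquad\square
$$

The stated bound thus fails for $N\ge400$, by a factor that is unbounded in $N$. With the minimizing gain, Theorem 2 gives $\sqrt{{\rm Tr}\,\hat P_k}<6$ for the same systems. The step that fails in [ZSC] is in the proof of their Lemma 10, where products such as $\check P_k\bar P_k\bar P_k$ are taken to be positive semidefinite. This need not hold for noncommuting factors.

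## 6 Conclusion

For observable systems with $\|A\|<1$, the trace bound of Zheng, Shi and Chen follows from comparing the minimizing gain with $I/2$. The fused trace is at most the mean of the two input traces, and an induction finishes the proof. Comparison with $I$ gives the bound $2\epsilon$ with no condition on $\|A\|$. To have these guarantees, an implementation should use $\check P_k(\bar P_k+\check P_k)^{-1}$ rather than its transpose.

## References

Anderson, B. D. O., Moore, J. B., 1979. *Optimal Filtering*. Prentice-Hall.

Cong, Y., Wang, X., Zhou, X., 2022. Stability of linear set-membership filters with respect to initial conditions: An observation-information perspective. arXiv:2203.13966.

Durieu, C., Walter, E., Polyak, B., 2001. Multi-input multi-output ellipsoidal state bounding. *Journal of Optimization Theory and Applications* 111(2), 273–303.

Gleizer, G. de A., Mazo Jr., M., 2020. Self-triggered output-feedback control of LTI systems subject to disturbances and noise. arXiv:2007.02703.

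Kurzhanski, A. B., Vályi, I., 1997. *Ellipsoidal Calculus for Estimation and Control*. Birkhäuser.

Liu, X., Zheng, K., Shi, D., Chen, T., 2024. State estimation with event sensors: Observability analysis and multi-sensor fusion. *SIAM Journal on Control and Optimization*.

Miskowicz, M., 2006. Send-on-delta concept: An event-based data reporting strategy. *Sensors* 6(1), 49–63.

Schweppe, F. C., 1968. Recursive state estimation: Unknown but bounded errors and system inputs. *IEEE Transactions on Automatic Control* 13(1), 22–28.

Witsenhausen, H. S., 1968. Sets of possible states of linear systems given perturbed observations. *IEEE Transactions on Automatic Control* 13(5), 556–558.

[ZSC] Zheng, K., Shi, D., Chen, T., 2022. Event-triggered observability: A set-membership perspective. arXiv:2203.16075.
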